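# Anytime SGD across Epochs: One Straggler Gives a Cubic Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we study parallel stochastic gradient descent in which workers compute for a fixed time per epoch and so complete unequal numbers of steps. We ask how fast the master node can converge if it remembers every reply and chooses freely what to broadcast. On quadratic objectives with equal workers, each taking $q$ steps, the best optimization error after $R$ epochs is of order $1/(qR^2)$, the rate of momentum. We show that stragglers remove this barrier. If there are $n$ distinct step counts, with maximum $q$ and greatest common divisor $g$, the master attains order $1/(nqR^3)+g/(qR)^2$, plus statistical terms. One straggler taking a single step per epoch is enough for the cubic rate. We prove a matching lower bound on the optimization error for every pair of speeds, for speeds in arithmetic progression, and for all speeds once $R\ge q/(gn)$. The result concerns exact arithmetic, and we prove that linear schemes need exponentially large combining factors to achieve it.

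## I. Introduction

Stochastic gradient descent (SGD) is commonly parallelized in epochs. A master node broadcasts a vector, each worker runs SGD from it, and the master combines the replies. Slow workers, or *stragglers*, delay this last step. The Anytime-Gradients scheme of Ferdinand and Draper [1] avoids the delay by fixing the duration of an epoch. Worker $v$ completes $q_v$ steps, and its reply is weighted in proportion to $q_v$.

Two lines of work on the master node are most relevant here. The first designs weights for unequal step counts [1]–[3]. It treats the inequality as something to be compensated for within each epoch. The second gives the master memory, usually as momentum, and takes the counts to be equal [4]–[6]. On a quadratic, $q$ local steps amount to one gradient step on a surrogate quadratic [4], [6]. Momentum then gives an optimization error of order $1/(qR^2)$ after $R$ epochs. With equal counts no master can improve on this order.

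In this work, we ask whether that limit survives when the counts differ. It does not. With $n\ge2$ coprime counts, $R$ epochs can simulate about $\sqrt n\,R^{3/2}$ epochs of a polynomial method such as Chebyshev acceleration. The error therefore falls as $R^{-3}$ until it meets $1/(qR)^2$, the rate of an accelerated method that synchronizes after every step. For strongly convex objectives, a cube root of the condition number replaces the square root in the corresponding range. The workers still run plain SGD, and each returns one vector per epoch.

## II. Combining across Epochs

In this section we state the model, identify what an epoch lets the master compute, and give the algorithm.

### A. Problem formulation

We minimize $F(x)=\mathbb E[f(x,a)]$ over $\mathbb R^d$, starting from the origin, where

$$F(x)=F(x^*)+\tfrac12\langle x-x^*,H(x-x^*)\rangle,\qquad 0\preceq H\preceq LI,\qquad \|x^*\|\le D.$$

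At every $x$, the noise $\nabla f(x,a)-\nabla F(x)$ has mean zero and covariance at most a fixed matrix $\Sigma$ with $\operatorname{tr}\Sigma\le\sigma^2$. As in the analysis of [1], the $N$ workers sample independently from one distribution.

In each of $R$ epochs, worker $v$ receives a vector, takes $q_v\ge1$ SGD steps of size $1/L$, and returns its last iterate. The counts are the same in every epoch. This describes machines of persistently different speeds. It can also be arranged by telling workers where to stop. We write

- $q=\max_v q_v$, $Q=\sum_v q_v$ and $g=\gcd(q_1,\dots,q_N)$;
- $n$ for the number of distinct counts;
- $N_f$ for the number of *fast* workers, those with $q_v\ge q/2$.

A *master* is any deterministic rule that chooses its messages and its output $\hat x$ from past replies, knowing $L,D,\sigma$ and the counts. The minimax error is

$$\mathcal E=\inf_{\text{masters}}\ \sup_{d,\ \text{instances}}\ \mathbb E[F(\hat x)-F(x^*)].$$

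Our algorithm broadcasts one vector per epoch. Our lower bounds hold even if each worker receives its own vector.

### B. What an epoch computes

Let $A=I-H/L$, whose spectrum lies in $[0,1]$. The reply of worker $v$ to $x$ is

$$A^{q_v}x+(I-A^{q_v})x^*-\frac1L\sum_{t=0}^{q_v-1}A^{q_v-1-t}\zeta_{vt},\tag{1}$$

where the noise terms $\zeta_{vt}$ are uncorrelated. Suppose the master broadcasts $\beta z$ and divides the replies by $\beta$. It obtains every product $A^{q_v}z$ with root mean square error at most

$$(D+\sigma\sqrt q/L)/\beta.\tag{2}$$

This suggests the following process on real polynomials in a variable $u$. Start from the constants, $\mathcal U_0=\mathbb R$. At each step choose $p\in\mathcal U_r$ and set

$$\mathcal U_{r+1}=\mathcal U_r+\operatorname{span}\{u^{q_v}p:1\le v\le N\}.$$

Let $\mathcal P_r$ be the union of all spaces $\mathcal U_r$ obtainable in this way. Given $\psi\in\mathcal P_r$ and a vector $b$, the master can compute $\psi(A)b$ in $r$ epochs, up to the errors (2). We will use two properties.

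1. $\mathcal P_r+\mathcal P_{r'}\subseteq\mathcal P_{r+r'}$, since two processes can be run in succession.
2. $\mathcal P_r$ is closed under the substitution $u\mapsto\theta u$ for $\theta>0$, since this only rescales each multiplier $u^{q_v}$.

### C. Combining operation at the master node

Let $y(u)=N_f^{-1}\sum_{v\text{ fast}}u^{q_v}$. For an integer $k\ge1$, define polynomials $h$ and $\phi$, of degrees $k$ and $k-1$, by

$$h(\cos\theta)=\frac{\cos\theta\,\sin k\theta}{k\sin\theta},\qquad \phi(y)=\frac{1-h(y)}{1-y}.\tag{3}$$

Applying $\phi(y(A))$ is a form of Chebyshev acceleration and ordinarily takes $k-1$ epochs. Algorithm 1 applies a close approximation in fewer.

**Algorithm 1: MasterNode$(R,k,\beta)$**

1. Set $m=\lfloor R/16\rfloor$.
2. Choose $\psi\in\mathcal P_{15m}$ approximating $\phi\circ y$, as in Theorem 1 below. This choice does not depend on the data.
3. Broadcast $0$ for $m$ epochs. Let $b$ be the average of all replies from fast workers.
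4. Compute $\psi(A)b$ in $15m$ further epochs, using amplification $\beta$.
5. Return the result as $\hat x$.

To see the idea, take two workers with counts $1$ and $q\ge m$. In $m$ epochs the straggler supplies $b,Ab,\dots,A^{m-1}b$. Horner's rule with the fast worker then evaluates any combination of the $m^2$ monomials $u^{i+jq}$, $0\le i,j<m$, in another $m$ epochs. The exponents sum to about $m^3q/2$, and as a result these monomials approximate a higher power $u^{kq}$ within $e^{-\Omega(m^3/k)}$. The coefficients of $\phi$ have size $e^{O(k)}$, so $k$ can be of order $m^{3/2}$.

### D. Comparison to existing methods

Methods that combine with fixed factors of bounded total size cannot beat order $1/(qR^2)$, whatever the counts are (Theorem 5). This covers the weights of [1] and standard outer momentum.

Woodworth et al. [7] obtain $LD^2/(qR)^2+\sigma D/\sqrt{NqR}$ on quadratics by running an accelerated method on every worker. We keep the workers' algorithm fixed. For $g=1$ and $R\ge q/n$, the master alone recovers the same optimization term.

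Extrapolation from a single trajectory is studied in [8]–[10]. The closest of these is Sidi and Shapira [8], who accelerate consecutive iterates after a run of plain steps. Here the master reaches order $nR^2$ different powers of $A$ while receiving only $nR$ distinct products.

Our proofs use several known ideas. The evaluation order is that of Paterson and Stockmeyer [11]. Approximating a polynomial one monomial at a time comes from Müntz–Jackson theory [12], [13]. The count $\min\{nR^2,qR/g\}$ parallels Lev's bound for iterated sumsets [14], although we must reach that many exponents with one broadcast per epoch. Other sources are credited where they are used.

## III. Convergence Analysis

We first state the simulation theorem and derive the expected distance to the optimum. We then bound every master from below and identify two limits of the effect.

### A. Preliminaries

Let $\|\phi\|_1$ be the sum of the absolute values of the coefficients of $\phi$. For $m\ge1$, put

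$$\mu=\min\{nm/3,\ q/g\},\qquad k_0=\max\{10m,\ m\sqrt{\mu/6}\}.$$

**Theorem 1.** *Let $1\le k\le k_0$. For every real polynomial $\phi$ of degree at most $k$ with $\|\phi\|_1\le e^{2k}$, there is $\psi\in\mathcal P_{15m}$ such that*

$$|\psi(u)-\phi(y(u))|\le3e^{-k}u^q,\qquad 0\le u\le1.\tag{4}$$

*Proof:* See Appendix A.

The hypothesis holds for $\phi=(1-h)/(1-y)$ whenever $\deg h\le k$, $h(1)=1$ and $|h|\le1$ on $[-1,1]$. Indeed, Bernstein's growth lemma gives $|h|\le(1+\sqrt2)^k$ on the unit circle. By Parseval's identity,

$$\|\phi\|_1\le k\|h\|_1\le k\sqrt{k+1}\,(1+\sqrt2)^k\le e^{2k}.$$

In particular, the theorem applies to (3).

### B. Expected distance

**Theorem 2.** *Let $R\ge16$ and $1\le k\le k_0$. For a sufficiently large $\beta$, independent of the instance, Algorithm 1 satisfies*

$$\mathbb E[F(\hat x)-F(x^*)]\le\frac{2LD^2}{qk^2}+\frac{4\sigma^2k^2}{LmN_f}.\tag{5}$$

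*Consequently, for a universal constant $C$,*

$$\mathcal E\le C\min\left\{LD^2,\ \frac{LD^2}{nqR^3}+\frac{gLD^2}{q^2R^2}+\frac{\sigma D}{\sqrt{N_fqR}}+\frac{\sigma^2}{LN_fR}\right\}.\tag{6}$$

*Proof:* See Appendix B.

The two optimization terms depend on the slower workers only through $n$ and $g$. A worker that takes one step contributes to them as much as one that takes $q-1$.

### C. Lower bound

Let $\mathcal S_r$ be the set of sums of at most $r$ counts, with repetition allowed and including $0$. Put $M=|\mathcal S_R|$.

**Theorem 3.** *For all counts and all $R\ge1$,*

$$\mathcal E\ge\frac{LD^2}{2000\,qRM}\qquad\text{and}\qquad \mathcal E\ge\frac1{64}\min\left\{LD^2,\ \frac{\sigma D}{\sqrt{QR}}+\frac{\sigma^2}{LNR}\right\}.$$

*Proof:* See Appendix C.

**Corollary 4.** *Let $R\ge16$. Suppose that $M\le cnR^2$, and that $\sigma=0$ or $N\le cN_f$. Then (6) is tight up to a factor depending only on $c$. We have $M\le2nR^2$ in each of the following cases:*

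- *(a) the distinct counts form an arithmetic progression, as they always do when $n\le2$;*
- *(b) the distinct counts are $1,\dots,n-1$ and $q$;*
- *(c) the counts are arbitrary and $R\ge q/(gn)$.*

*Proof:* The elements of $\mathcal S_R$ are multiples of $g$ in $[0,qR]$, so $M\le2qR/g$. Together with $M\le cnR^2$ and $Q\le Nq$, Theorem 3 matches every term of (6). The same bound on $M$ gives (c). In (a), a sum of exactly $r\ge1$ counts takes at most $rn$ values, so $M\le1+nR^2$. In (b), $M\le(R+1)((n-1)R+1)$. ∎

Thus the minimax error of every two-worker system is determined up to a universal constant, at every noise level. By (a), the optimization terms in (6) cannot be improved as functions of $n,q,g,R$.

### D. Limits of the effect

We say that a master has *gain* $\Gamma\ge1$ if each message, and the output, is an affine combination of the origin and of earlier messages and replies, with data-independent factors whose absolute values sum to at most $\Gamma$.

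**Theorem 5.** *Let $\sigma=0$ and let the counts be arbitrary.*

- *(a) On quadratics, a master with gain $\Gamma$ has worst-case error at least $LD^2/[2000\,qR(1+R\log\Gamma)]$.*
- *(b) On general $L$-smooth convex functions with a minimizer of norm at most $D$, every master has worst-case error at least $LD^2/[18q(R+1)^2]$.*

*Proof:* See Appendix D.

By (a), reaching order $1/(nqR^3)$ with such a master requires $1+\log\Gamma=\Omega(nR)$. By (b), the quadratic structure is essential.

## IV. Examples

Table I lists consequences of Corollary 4 for $\sigma=0$. We report no experiments, and we have not optimized the constants, which are large.

**Table I: Order of the minimax error $\mathcal E/(LD^2)$**

| Distinct step counts | Order |
|---|---|
| $q$ | $1/(qR^2)$ |
| $q/2,\ q$ | $1/(qR^2)$ |
| $q-1,\ q$ | $1/(qR^3)+1/(qR)^2$ |
| $1,\ q$ | $1/(qR^3)+1/(qR)^2$ |
| $q-n+1,\dots,q$, with $n\ge2$ | $1/(nqR^3)+1/(qR)^2$ |
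| $1,\dots,n-1,\ q$, with $n\ge2$ | $1/(nqR^3)+1/(qR)^2$ |

Compare the first and third rows. If one of two identical workers stops a step early, the minimax error falls by a factor of order $\min\{R,q\}$. The second row shows that a large difference in speed gives only a constant factor when $q/g$ is bounded.

## V. Generalization to Strongly Convex Objectives

We now assume that $\sigma=0$ and $H\succeq(L/\kappa)I$, where $\kappa\ge2q$ is known. Let $R_\varepsilon$ be the least number of epochs in which some master guarantees $\|\hat x-x^*\|\le\varepsilon D$.

**Theorem 6.** *For $0<\varepsilon\le1/2$ and a universal constant $C$,*

$$R_\varepsilon\le C\left[1+\left(\frac{\kappa\log^2(1/\varepsilon)}{nq}\right)^{1/3}+\frac{\sqrt{g\kappa}}{q}\log\frac1\varepsilon\right].$$

*In cases (a) and (b) of Corollary 4, this is tight up to a universal factor.*

*Proof:* See Appendix E.

With equal counts this is the familiar $\sqrt{\kappa/q}\,\log(1/\varepsilon)$. With two coprime counts, that quantity is raised to the power $2/3$, as long as the result is at most of order $q$.

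## VI. Conclusion

We showed that unequal step counts change the round complexity of parallel SGD on quadratics. A master with memory attains a cubic rate, which is optimal for every pair of speeds.

The construction needs high precision, large messages and counts that repeat across epochs. It also needs noise that is bounded uniformly in $x$. This excludes the noise from sampling rows in linear regression, which grows with $x$.

Two questions remain open. When $n\ge3$ and $R<q/(gn)$, counts with little additive structure can have $M\gg nR^2$, and then our bounds do not meet. We also do not know whether the cubic rate is possible when the counts change unpredictably.

## Appendix A: Proof of Theorem 1

Consider the fields of rational functions $\mathbb K=\mathbb R(u^q)\subseteq\mathbb F=\mathbb R(u^g)$. The monomials $u^{gj}$, $1\le j\le q/g$, are a basis of $\mathbb F$ over $\mathbb K$. For $\mathbb K$-subspaces $U,Z$, write $UZ$ for the span of their products. Below, $\dim$ is taken over $\mathbb K$.

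We use the linear Kneser theorem [15]. In a finite separable extension $\mathbb F/\mathbb K$, nonzero subspaces $U,Z$ satisfy

$$\dim UZ\ge\dim U+\dim Z-\dim\mathbb H,\qquad \mathbb H=\{a\in\mathbb F:aUZ\subseteq UZ\},\tag{7}$$

and $\mathbb H$ is an intermediate field. Our extension is separable because the characteristic is zero.

**Lemma 7.** *Some $\mathcal U_{3m}$ contains at least $\mu$ polynomials that are linearly independent over $\mathbb K$.*

*Proof:* Let $Y$ be the $\mathbb K$-span of the $u^{q_v}$. It has dimension $n$, contains $1$, and generates $\mathbb F$ as a $\mathbb K$-algebra. Let $U_r$ be the $\mathbb K$-span of $\mathcal U_r$. At each step choose $p\in\mathcal U_r$ to maximize the dimension of $U_{r+1}=U_r+pY$.

The dimension grows strictly until $U_r=\mathbb F$, because $U_rY\subseteq U_r$ forces $U_r=\mathbb F$. It suffices to show that any three consecutive steps either reach $\mathbb F$ or gain at least $n/3$ dimensions.

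Let $\Phi_p:Y\to\mathbb F/U_r$ be multiplication by $p$. For the chosen $p$, its rank $\rho$ is the gain of that step. Assume $\rho<n/3$. The kernel $Z$ contains $1$ and has dimension $n-\rho$. We claim that

$$U_rZ\subseteq U_{r+1}.\tag{8}$$

This is the maximal-rank argument of [16]. If (8) fails, there are $p'\in\mathcal U_r$ and $z\in Z$ with $\Phi_{p'}z\notin\operatorname{im}\Phi_p$. Choose $z_1,\dots,z_\rho\in Y$ whose images form a basis of $\operatorname{im}\Phi_p$. The $\rho+1$ vectors $\Phi_{p+\theta p'}z_i$ and $\Phi_{p'}z$ are independent at $\theta=0$, hence for all but finitely many real $\theta$. Since $\Phi_{p+\theta p'}z=\theta\Phi_{p'}z$, some $\Phi_{p+\theta p'}$ has rank above $\rho$. This contradicts the choice of $p$.

Let $S=U_rZ\supseteq U_r$, with stabilizer field $\mathbb H$. Since $S=U_r(\mathbb HZ)$, (7) and (8) give

$$\rho\ge\dim\mathbb HZ-\dim\mathbb H.$$

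If $Z\not\subseteq\mathbb H$, then $\dim\mathbb HZ\ge2\dim\mathbb H$. This would give $\rho\ge\frac12\dim\mathbb HZ\ge(n-\rho)/2$, contrary to $\rho<n/3$. Hence $Z\subseteq\mathbb H$.

Unless $U_{r+1}=\mathbb F$, strict growth provides $p''\in\mathcal U_{r+2}\setminus S$. As $S$ is a vector space over $\mathbb H$, we have $p''Z\cap S=\{0\}$. The maximal choice at the third step then gives

$$\dim U_{r+3}\ge\dim(S+p''Z)\ge\dim U_r+2n/3.\qquad∎$$

**Lemma 8.** *There are at least $m\mu$ distinct integers $e_i\in[mq,(5m-1)q]$ such that every real combination of the $u^{e_i}$ is a uniform limit on $[0,1]$ of elements of $\mathcal P_{5m-1}$.*

*Proof:* Take $\mathcal U_{3m}$ from Lemma 7 and put

$$\mathcal V=\sum_{j=m}^{2m-1}u^{jq}\,\mathcal U_{3m}.$$

Horner's rule computes any one element of $\mathcal V$ with $2m-1$ multiplications by $u^q$, so $\mathcal V\subseteq\mathcal P_{5m-1}$. If the $p_i$ are independent over $\mathbb K$, then the $u^{jq}p_i$ are independent over $\mathbb R$. Thus $\mathcal V$ has real dimension at least $m\mu$. All its exponents lie in the stated interval, since elements of $\mathcal U_{3m}$ have degree at most $3mq$.

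Gaussian elimination gives a basis $w_i=u^{e_i}+(\text{higher powers})$ with distinct $e_i$. We remove the higher powers by a limit, as in [17]. For real $c_i$ and $\theta>0$, property 2 of Section II-B shows that

$$\sum_i c_i\theta^{-e_i}w_i(\theta u)\in\mathcal P_{5m-1}.$$

This polynomial tends uniformly to $\sum_i c_iu^{e_i}$ as $\theta\to0$. ∎

**Lemma 9.** *Let the $e_i$ be finitely many distinct numbers in $(0,t)$, with sum $\Lambda$. Some real combination of the $u^{e_i}$ is within $2e^{-\Lambda/(2t)}$ of $u^t$ on $[0,1]$.*

*Proof:* Put $\Pi(z)=\prod_i z/(z+e_i)$ and $c=1/\Pi(-t)=\prod_i(1-e_i/t)\le e^{-\Lambda/t}$. By partial fractions, $c\,\Pi(z)/(z+t)$ is the Laplace transform of a function

$$\Delta(s)=e^{-ts}-\sum_i c_ie^{-e_is}.$$

Each factor of $\Pi(i\omega)$ has modulus at most one, so $|\Pi(i\omega)-1|\le\min\{2,\Lambda/|\omega|\}$. Fourier inversion and the Cauchy–Schwarz inequality give, for $s\ge0$,

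$$|\Delta(s)-ce^{-ts}|\le\frac c{2\pi}\int_{\mathbb R}\frac{|\Pi(i\omega)-1|}{|i\omega+t|}\,d\omega\le\frac c{2\pi}\sqrt{8\Lambda}\sqrt{\pi/t}\le c\sqrt{\Lambda/t}.$$

Now use $(1+\sqrt x)e^{-x}\le2e^{-x/2}$ and set $u=e^{-s}$. ∎

We can now prove Theorem 1. Write $\phi(y)=\sum_j a_jy^j$. The terms with $j\le10m$ form an element of $\mathcal P_{10m}$, so we are done if $k\le10m$.

Otherwise $m^2\mu\ge6k^2$. Each $y(u)^j$ is a convex combination of monomials with exponents in $[jq/2,jq]$. The terms with $j>10m$ therefore sum to

$$u^q\sum_t b_tu^t,\qquad (5m-1)q<t<kq,\qquad \sum_t|b_t|\le e^{2k}.$$

The exponents of Lemma 8 sum to $\Lambda\ge m^2\mu q\ge6k^2q$. By Lemma 9, their span approximates each $u^t$ within $2e^{-3k}$, and hence $\sum_t b_tu^t$ within $2e^{-k}$. By Lemma 8, an element of $\mathcal P_{5m-1}$ approximates this sum within $3e^{-k}$. Multiply that element by $u^q$ and add the terms with $j\le10m$. The result lies in $\mathcal P_{15m}$ and satisfies (4). ∎

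## Appendix B: Proof of Theorem 2

By (1), $b=(I-y(A))x^*+\xi$ with $\mathbb E\xi=0$. We first analyze the ideal output $\psi(A)b$, whose expected error is a bias term plus a variance term. We abbreviate $y(u)$ to $y$.

For the bias, put $u=e^{-s}$. Then $1-u\le s$ and $y^2\le e^{-qs}$, so (3) gives

$$(1-u)h(y)^2\le\frac{s\,y^2}{k^2(1-y^2)}\le\frac{s}{k^2(e^{qs}-1)}\le\frac1{qk^2}.$$

We also have

$$3e^{-k}u^q\sqrt{1-u}\le\frac{3e^{-k}}{\sqrt{2eq}}\le\frac1{2k\sqrt q}.$$

Since $1-(1-y)\phi(y)=h(y)$, (4) bounds the bias by

$$\frac{LD^2}2\max_u\,(1-u)\big(1-(1-y)\psi(u)\big)^2\le\frac{9LD^2}{8qk^2}.$$

For the variance, work in an eigenbasis of $A$. If coordinate $i$ has eigenvalue $u$, then

$$(1-u)\,\mathbb E\xi_i^2\le\frac{\Sigma_{ii}}{L^2mN_f^2}\sum_{v\text{ fast}}\frac{1-u^{2q_v}}{1+u}\le\frac{\Sigma_{ii}(1-y)}{L^2mN_f}.$$

The last step uses $1+u^{q_v}\le1+u$. Markov's polynomial inequality gives $|h'|\le k^2$ on $[-1,1]$, so $|\phi|\le k^2$ there. As $|(1-y)\phi|\le2$, we get

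$$\sqrt{1-y}\,|\psi(u)|\le\sqrt2\,k+3/e\le\sqrt8\,k.$$

The variance term is thus at most $4\sigma^2k^2/(LmN_f)$.

The actual output differs from $\psi(A)b$ by a finite sum of fixed polynomials in $A$, applied to errors bounded by (2). This difference tends to zero in mean square as $\beta\to\infty$, uniformly over instances and dimensions. Since $9/8<2$, a finite $\beta$ gives (5).

Finally, let $k_*=(L^2D^2mN_f/(q\sigma^2))^{1/4}$, which is infinite if $\sigma=0$. Take $k=\max\{1,\lfloor\min(k_*,k_0)\rfloor\}$. Then $k\ge\min(k_*,k_0)/2$ and $k^2\le1+k_*^2$. Substituting in (5), with $m\ge R/32$ and $k_0^2\ge m^2\mu/6$, gives the sum in (6). Returning the origin gives error at most $LD^2/2$. ∎

## Appendix C: Proof of Theorem 3

Let $\mathcal M_r$ be the set of real polynomials with exponents in $\mathcal S_r$ and $p(1)=1$. The next lemma adapts the resisting-oracle method of [18].

**Lemma 10.** *Let $J=[0,u_0]\subseteq[0,1]$, let $w\ge0$ be continuous on $J$, and put $\delta=\inf_{p\in\mathcal M_R}\max_J wp^2$. For every master there is a noiseless instance, with the spectrum of $A$ in $J$, on which*

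$$\langle\hat x-x^*,w(A)(\hat x-x^*)\rangle\ge\delta D^2.$$

*Proof:* The integral $\int wp^2\,d\nu$ is convex in $p$ and linear in the probability measure $\nu$ on $J$. Sion's minimax theorem gives a $\nu$ for which it is at least $\delta$ for all $p\in\mathcal M_R$. Only finitely many moments of $\nu$ matter, so by Carathéodory's theorem we may take $\nu=\sum_{j=1}^{d_0}\nu_j\delta_{u_j}$.

Let $A_0=\operatorname{diag}(u_j)$ and $z=(D\sqrt{\nu_j})_j$. Define nested linear spaces

$$\mathcal K_r=\{z-p(A_0)z:p\in\mathcal M_r\}\quad(0\le r\le R),\qquad \mathcal K_{R+1}=\mathbb R^{d_0}.$$

Note that $\mathcal K_0=\{0\}$. We take $A=OA_0O^T$ and $x^*=Oz$, where $O$ is an isometric embedding into dimension $d_0+NR+1$. The reply of worker $v$ to $x$ is then

$$O\big(z-A_0^{q_v}(z-O^Tx)\big).$$

We construct $O$ as the master runs, treating $\hat x$ as the message of epoch $R+1$. After seeing the messages of epoch $r$, define $O$ on $\mathcal K_r\cap\mathcal K_{r-1}^\perp$, with range orthogonal to $O\mathcal K_{r-1}$ and to all messages so far.

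For a message $x$ of epoch $r$, the vector $O^Tx$ then lies in $\mathcal K_{r-1}$ and is unaffected by later choices. The bracket above lies in $\mathcal K_r$, where $O$ is already defined. The replies are therefore consistent with the final instance.

In the end $O^T(\hat x-x^*)=-p(A_0)z$ for some $p\in\mathcal M_R$. The claim follows from $w(A)\succeq Ow(A_0)O^T$. ∎

The following estimate uses Turán's interpolation method [19]. The derivative bounds that it implies are of the kind found in [20], [21].

**Lemma 11.** *Let $P(s)=\sum_i c_ie^{-e_is}$ with distinct $e_i\in[0,T]$, and put $\|P\|=\sup_{s\ge0}|P(s)|$. Suppose that $P$ has $B$ terms, or that $\sum_i|c_i|\le e^B\|P\|$, where $B\ge1$. For $s\ge0$ and complex $z$ with $|z|\le B/T$,*

$$|P(s+z)|\le\|P\|\exp\big(8\sqrt{BT|z|}\big).$$

*Proof:* We first show that $|P(s+z)|\le e^{6B}\|P\|$ on this disk. Under the second hypothesis this is immediate.

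Under the first, interpolate $\zeta\mapsto\zeta^{Tz}$ at the nodes $e^{-e_i/T}\in[1/e,1]$ by a polynomial $\sum_{j<B}a_j\zeta^j$. Then

$$P(s+z)=\sum_j a_jP(s+j/T).$$

Within distance $1/4$ of $[1/e,1]$ we have $|\log\zeta|\le3$, so $|\zeta^{Tz}|\le e^{3B}$. By Cauchy's estimate, the $j$th divided difference has modulus at most $4^je^{3B}$. The $j$th Newton basis polynomial has $\|\cdot\|_1\le2^j$. Hence $\sum_j|a_j|\le8^Be^{3B}\le e^{6B}$.

Now slit the disk along $[0,B/T]$, where $|P(s+z)|\le\|P\|$. The map $\omega=\sqrt{Tz/B}$ sends the slit disk to the upper half of the unit disk. There the arc has harmonic measure

$$\frac2\pi\arg\frac{1+\omega}{1-\omega}\le\frac4\pi|\omega|.$$

The two-constants theorem gives the claim, since $24/\pi<8$. ∎

Let $p\in\mathcal M_R$, $P(s)=p(e^{-s})$, $T=qR$ and $B=M$, allowing zero coefficients. Cauchy's estimate on a circle of radius $1/(16BT)$ gives $|P'(s)|\le120BT\|P\|$ for $s\ge0$. Also $\|P\|\ge P(0)=1$.

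If $|p|$ is maximal on $[0,1]$ at $u=0$, then $\max(1-u)p^2\ge1$. Otherwise $|P|$ is maximal at a finite $s_0$. At $s=s_0+1/(240BT)$ we then have $|P(s)|\ge1/2$ and $1-e^{-s}\ge1/(241BT)$. In both cases

$$\max_{[0,1]}\,(1-u)p(u)^2\ge\frac1{1000\,BT}.\tag{9}$$

Lemma 10 with $w(u)=L(1-u)/2$ proves the first bound of Theorem 3.

The second bound is a standard two-point argument. Let $f(x,a)=\frac\alpha2(x-a)^2$ on $\mathbb R$, with $a\sim\mathcal N(\pm\Delta,\sigma^2/\alpha^2)$. Suppose the output depends on at most $\ell$ samples and $\alpha\Delta\le\sigma/(2\sqrt\ell)$. By Pinsker's inequality, the two laws of these samples are within $1/2$ in total variation. For one of the signs, the expected error is therefore at least $\alpha\Delta^2/8$.

We apply this twice.

- Take $\ell=QR$, $\Delta=D$ and $\alpha=\min\{L,\sigma/(2D\sqrt{QR})\}$.
- Take $\alpha=L$, so that each reply equals the worker's last sample. Then use $\ell=NR$ and $\Delta=\min\{D,\sigma/(2L\sqrt{NR})\}$.

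Averaging the two resulting bounds completes the proof. ∎

## Appendix D: Proof of Theorem 5

(a) By induction over epochs, $\hat x-x^*=-p(A)x^*$ for a fixed polynomial $p$ with $p(1)=1$, $\deg p\le qR$ and $\|p\|_1\le\Gamma^R$. The second hypothesis of Lemma 11 holds with $B=1+R\log\Gamma$, so (9) holds with this $B$. Take the one-dimensional instance with $x^*=D$ whose eigenvalue attains the maximum in (9).

(b) We smooth the construction of [22]. Let $\ell=R+1$, $\delta=D/(2\ell^{3/2})$ and $G=L\delta/(4q)$. For orthonormal vectors $o_1,\dots,o_\ell$, put

$$F_r(x)=G\max\Big\{-D/\sqrt\ell,\ \max_{i\le r}\big(\langle o_i,x\rangle-i\delta\big)\Big\},\qquad F(x)=\min_z\Big\{F_\ell(z)+\frac L2\|z-x\|^2\Big\}.$$

The function $F$ is convex and $L$-smooth, and $F\ge F_\ell-G^2/(2L)$. It attains its minimum $-GD/\sqrt\ell$ at $x^*=-D\sum_io_i/\sqrt\ell$. A gradient step of size $1/L$ on $F$ is a proximal step on $F_\ell$.

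Choose $o_r$ after the messages of epoch $r$, orthogonal to all messages so far and to the earlier $o_i$. Treat the output as the message of epoch $\ell$. Within distance $\delta/2$ of a message of epoch $r$, we have $F_\ell=F_r$. A run of at most $q$ proximal steps on $F_r$ travels at most $qG/L=\delta/4$. By convexity it is also the run for $F_\ell$, so the replies do not depend on later choices.

Since $\langle o_\ell,\hat x\rangle=0$,

$$F(\hat x)-F(x^*)\ge G\Big(\frac D{\sqrt\ell}-\ell\delta\Big)-\frac{G^2}{2L}=\frac{LD^2}{16q\ell^2}-\frac{LD^2}{128q^2\ell^3}\ge\frac{LD^2}{18q\ell^2}.\qquad∎$$

## Appendix E: Proof of Theorem 6

Let $C_k$ be the Chebyshev polynomial of the first kind and $c=1+q/(2\kappa)$. Run Algorithm 1 with $h(y)=C_k(cy)/C_k(c)$. This polynomial satisfies $h(1)=1$ and $|h|\le1$ on $[-1,1]$, so Theorem 1 applies.

On the spectrum of $A$ we have $0\le y\le e^{-q/(2\kappa)}\le1/c$. Hence

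$$|h(y)|\le1/C_k(c)\le2\big(1+\sqrt{q/\kappa}\big)^{-k}.$$

By (4), for large $\beta$,

$$\|\hat x-x^*\|\le6D\exp\Big(-\frac k2\sqrt{q/\kappa}\Big).$$

Take $k=\lceil2\sqrt{\kappa/q}\,\log(6/\varepsilon)\rceil$. The condition $k\le k_0$ holds once $m\ge(18k^2/n)^{1/3}$ and $m\ge k\sqrt{6g/q}$. This proves the upper bound.

For the lower bound, let $R=R_\varepsilon\ge1$ and $s_\kappa=-\log(1-1/\kappa)$. Since $M\ge R$, we have $s_\kappa\le2/\kappa\le1/q\le M/(qR)$. For $p\in\mathcal M_R$, apply Lemma 11 to $P(s)=p(e^{-s_\kappa-s})$ at $s=0$ and $z=-s_\kappa$. This gives

$$\max_{0\le u\le1-1/\kappa}|p(u)|\ge\exp\big(-8\sqrt{2MqR/\kappa}\big).$$

By Lemma 10 with $w=1$, accuracy $\varepsilon$ requires

$$MqR\ge\frac{\kappa\log^2(1/\varepsilon)}{128}.$$

Substituting $M\le2nR^2$ and $M\le2qR/g$ gives the two remaining terms. ∎
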